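\documentclass[a4paper,aps,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,physics,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Id}{\mathds{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Fp}{F_d^{\mathrm{par}}}
\newcommand{\Fg}{F_d^{\mathrm{gen}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\ketv}[1]{|#1\rangle\!\rangle}
\newcommand{\brav}[1]{\langle\!\langle #1|}

\begin{document}

\title{Sharp asymptotics for storage and retrieval of von Neumann measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well an unknown von Neumann measurement in dimension $d$ can be
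reproduced after it has been used $N$ times. Lewandowska, Kukulski, Pawela and
Pucha{\l}a proved that the best average fidelity is $F_d=1-\Theta(1/N^2)$ when
$d$ is fixed. We determine the constant and the dependence on the dimension.
For all $d$ and $N$, the infidelity $1-F_d$ is within absolute constant factors
of $d^4/(N+d^2)^2$. As $N/d^2\to\infty$, it equals $(1+o(1))\Lambda_d/(dN^2)$
uniformly in $d$, where $\Lambda_d$ is the first Dirichlet eigenvalue of the set
of density matrices with constant diagonal, and $\Lambda_d\sim 9\pi^2d^5/125$.
Two rounds linked by classical data attain this value, and neither coherent
retrieval nor indefinite causal order improves it. We also find the constant
for parallel schemes, which is strictly worse in every dimension. For qubits
the two constants are $j_{0,1}^2\approx5.78$ and $2\pi^2/3\approx6.58$, so
learning by port-based teleportation is not optimal at leading order.
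\end{abstract}
\maketitle

\section{Introduction}

In storage and retrieval (SAR), a black box containing an unknown quantum
operation is available for $N$ uses and is then taken away. Later an input state
arrives, and the operation has to be imitated on it with the help of whatever
was kept in memory. A procedure of this kind is an $N\to1$ \emph{learning
scheme}. Its uses of the box may be parallel, or adaptive with arbitrary
processing in between. The basic question is how fast the error of the best
scheme decreases with $N$.

For unitary channels the answer is well understood. Bisio \emph{et
al.}~\cite{bisio2010} showed that it is optimal to estimate the unitary from
parallel uses and to apply the estimate. This task is equivalent to
deterministic port-based teleportation (DPBT)~\cite{ishizaka,yoshida2024}, and
its infidelity is of order $d^4/N^2$~\cite{yang,haah,yoshida2024}. Christandl
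\emph{et al.}~\cite{christandl} related the error of DPBT to a Dirichlet
eigenvalue of a simplex, and Yoshida, Yoshida and Murao~\cite{su3} found the
exact constant for $d=3$. Dirichlet problems also appear in multiphase
estimation~\cite{gorecki}.

For von Neumann measurements, neither simplification holds exactly. Already for
$N=3$ the optimal scheme is not parallel and uses quantum
memory~\cite{bisio2011}. Lewandowska, Kukulski, Pawela and
Pucha{\l}a~\cite{source} nevertheless proved that the maximal average fidelity
is $F_d=1-\Theta(1/N^2)$ for fixed $d$. Lewandowska and Kukulski~\cite{ico}
extended this to storage with indefinite causal order. Both papers report small
numerical gaps between classes of schemes for qubits and $N\le5$. More recently,
Turobo\'s, Marcinkowska and Pucha{\l}a~\cite{turobos} studied the memory cost of
exact heralded retrieval.

These results leave the size of $1-F_d$ open. The scheme of~\cite{source} is
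built on DPBT, so with~\cite{yoshida2024} it gives $1-F_d=O(d^4/N^2)$. The
converse of~\cite{source} is a reduction to qubits and gives
$1-F_d=\Omega(1/(dN^2))$. The two differ by a factor $d^5$, and to our knowledge
the leading constant was not known for any $d$. Converse bounds for tomography,
such as~\cite{haah,chen2026}, do not settle the matter, because retrieval need
not pass through an estimate. For isometries, coherent retrieval even changes
the exponent of $N$~\cite{isometry}.

In this work we find the order of $1-F_d$ for all $d$ and $N$. We also find its
exact leading term whenever it tends to zero, whether $d$ is fixed or grows with
$N$. The converse bounds allow arbitrary coherent retrieval and storage with
indefinite causal order. In addition, we find the leading term for parallel
schemes. It shows that the advantage of adaptivity survives at order $1/N^2$ in
every dimension.

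Section~\ref{sec:formulation} sets up the problem and states the results,
Theorems~\ref{thm:main} and~\ref{thm:par}. Section~\ref{sec:bounds} derives them
from a lower bound (Section~\ref{sec:lower}) and an upper bound
(Section~\ref{sec:upper}) on the fidelity. Section~\ref{sec:qubit} treats qubits,
and Section~\ref{sec:conclusion} lists what remains open. The lemmas are proved
in the Appendices.

\section{Problem formulation}\label{sec:formulation}

\subsection{Mathematical framework}

Let $\HH_d=\mathbb{C}^d$ with $d\ge2$. We write $\Omega_d$ for the set of states
on $\HH_d$ and $\Omega_d^\circ$ for those of full rank. We put
$\ketv{X}=\sum_iX\ket{i}\otimes\ket{i}$. For operators, $\|\cdot\|_2$ is the
Hilbert--Schmidt norm and $\|\cdot\|_\infty$ the operator norm. For vectors and
functions, $\|\cdot\|$ is the Hilbert space norm. Integrals over unitaries use
the normalized Haar measure. The von Neumann measurement $\PP_U$ has effects
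$P_{U,i}=U\ketbra{i}{i}U^\dagger$, $i=0,\dots,d-1$. It returns only the label
$i$, and its Choi matrix is $P_U=\sum_i\ketbra{i}{i}\otimes\overline{P_{U,i}}$.

Let $\ZZ$ be the real space of traceless Hermitian $d\times d$ matrices with the
Hilbert--Schmidt inner product. Let $\OO\subset\ZZ$ consist of the matrices with
zero diagonal, and fix an orthonormal basis $\{Y_\alpha\}$ of $\OO$. Conjugation
by unitaries acts irreducibly on $\ZZ$, and $\dim\OO/\dim\ZZ=d/(d+1)$. Hence
every quadratic form $Q$ on $\ZZ$ satisfies
\begin{equation}\label{eq:avg}
 \int dU\sum_\alpha Q(UY_\alpha U^\dagger)=\frac{d}{d+1}\tr Q .
\end{equation}

The first Dirichlet eigenvalue of a bounded open convex set $K$ in a Euclidean
space is
\begin{equation}
 \lambda_1(K)=\inf_{0\ne f\in C_c^\infty(K)}\frac{\|\nabla f\|^2}{\|f\|^2}.
\end{equation}
It is simple, and its eigenfunction, the \emph{ground state}, is smooth and
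positive in $K$. For $p\in(0,\infty)^d$ let $K_p=\{X\in\OO:\diag(p)+X>0\}$. We
define
\begin{equation}
 \Lambda_d=\lambda_1\big(K_{(1/d,\dots,1/d)}\big),\qquad
 \Gamma_d=\lambda_1(\Omega_d^\circ),
\end{equation}
where $\Omega_d^\circ$ is viewed as an open subset of $\Id/d+\ZZ$. Thus
$\Lambda_d$ belongs to the set of states with constant diagonal, which is the
set of complex correlation matrices scaled by $1/d$.

\subsection{Learning setup}

We use the model of~\cite{source}. A learning scheme prepares a memory state and
calls $\PP_U$ a total of $N$ times, with arbitrary channels between the calls.
Afterwards it measures the input jointly with the memory. This induces a POVM
$\QQ_U=\{Q_{U,i}\}_i$ on the input. The fidelity and its optimal average are
\begin{equation}
 \mathcal F_d(\PP_U,\QQ_U)=\frac1d\sum_i\tr(P_{U,i}Q_{U,i}),\qquad
 F_d=\sup\int dU\,\mathcal F_d(\PP_U,\QQ_U),
\end{equation}
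where the supremum runs over all schemes.

We also consider a smaller and a larger class. A scheme is \emph{parallel} if
its storage applies $\PP_U^{\otimes N}$ to part of a fixed state. A
\emph{general} scheme consists of any completely positive map $\mathcal S$ such
that $\mathcal S(P_U^{\otimes N})$ is a state for every $U$, and any POVM on the
input and this state. A link product with a positive operator is completely
positive, so general schemes include the adaptive ones and those with indefinite
causal order from~\cite{ico}. The three optimal values satisfy
$\Fp\le F_d\le\Fg$.

\begin{theorem}\label{thm:main}
For all $d\ge2$ and $N\ge1$,
\begin{equation}\label{eq:order}
 \frac1{2500}\,\frac{d^4}{(N+d^2)^2}\le 1-F_d\le
 \frac{5\pi^2}{12}\,\frac{d^4}{(N+d^2)^2}.
\end{equation}
As $N/d^2\to\infty$, uniformly in $d\ge2$,
\begin{equation}\label{eq:main}
 F_d=1-(1+o(1))\frac{\Lambda_d}{d\,N^2}.
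\end{equation}
Both statements also hold for $\Fg$. Moreover,
$\lim_{d\to\infty}\Lambda_d/d^5=9\pi^2/125$.
\end{theorem}

By Eq.~\eqref{eq:order}, the condition $N/d^2\to\infty$ is equivalent to
$F_d\to1$.

\begin{theorem}\label{thm:par}
As $N/d^2\to\infty$, uniformly in $d\ge2$,
\begin{equation}\label{eq:par}
 \Fp=1-(1+o(1))\frac{\Gamma_d}{(d+1)N^2}.
\end{equation}
For every $d\ge2$ we have $\Gamma_d/(d+1)>\Lambda_d/d$. The ratio of the two
sides tends to one as $d\to\infty$.
\end{theorem}

\section{Fidelity bounds}\label{sec:bounds}

Here we state the bounds, explain where they come from, and deduce the theorems.
Complete proofs of the lemmas are in
Appendices~\ref{app:lower}--\ref{app:upper}.

\subsection{Lower bound}\label{sec:lower}

All our schemes are built from one procedure. On a permutation-symmetric probe,
parallel calls to $\PP_U$ can simulate parallel calls to $DU^\dagger$, with a
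single random diagonal unitary $D$. This is a version of the random dilation of
parallel queries~\cite{localtest,girardi,dilation}, and the reordering of
outcomes that we use also appears in~\cite{turobos}. We follow it by the usual
covariant estimation of a unitary~\cite{cds}.

\begin{lemma}\label{lem:poly}
Let $a(g)$ be a polynomial of degree at most $N$ in the entries of a unitary
$g$, with $\int|a|^2dg=1$. There is a parallel procedure with $N$ calls whose
classical output $\hat V$ is distributed as $DU^\dagger g$. Here $D$ is a
uniformly random diagonal unitary, and $g$ is independent of it with density
$|a|^2$. Applying $\hat V$ to the input and measuring in the computational basis
gives
\begin{equation}\label{eq:loss}
 1-\mathcal F_d(\PP_U,\QQ_U)=\frac1d\int dg\,|a(g)|^2
 \sum_\alpha\big|\tr(UY_\alpha U^\dagger g)\big|^2 .
\end{equation}
\end{lemma}

For fixed $d$ we take $a(g)\propto\int f(\rho)[\tr(\rho g)]^Nd\rho$ with a real
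function $f\in C_c^\infty(\Omega_d^\circ)$. Integration by parts turns the
factors $\tr(Yg)$ in Eq.~\eqref{eq:loss} into derivatives of $f$, and gives
\begin{equation}\label{eq:energy}
 1-\mathcal F_d(\PP_U,\QQ_U)=\frac{\EE_f(U)+o(1)}{dN^2},\qquad
 \EE_f(U)=\frac{\sum_\alpha\|\partial_{UY_\alpha U^\dagger}f\|^2}{\|f\|^2}.
\end{equation}
Only directions that are off-diagonal in the unknown basis contribute. A
parallel scheme does not know these directions and pays for all of them on
average. An adaptive scheme can find them approximately with $o(N)$ calls. It
can then concentrate $f$ near the states whose diagonal in that basis is
constant. When $d$ grows we use determinants of sine waves for $a$ instead.

\begin{lemma}\label{lem:lower}
(a) For fixed $d$, $\limsup_NN^2(1-F_d)\le\Lambda_d/d$ and
$\limsup_NN^2(1-\Fp)\le\Gamma_d/(d+1)$. The first bound is achieved with two
parallel rounds, keeping only classical data after each round.

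(b) For all $d$ and $N$, $1-\Fp\le\frac{5\pi^2}{12}d^4/(N+d^2)^2$.

(c) If $d\to\infty$ and $N/d^2\to\infty$, then
$1-\Fp\le\big(\frac{9\pi^2}{125}+o(1)\big)d^4/N^2$.
\end{lemma}

The order $d^4/N^2$ in (b) already follows from~\cite{source,yang,yoshida2024}.
We include a short proof to have an explicit constant for all $d$ and $N$.

\subsection{Upper bound}\label{sec:upper}

After symmetrization, the retrieval POVM commutes with a representation of the
unitary group. As in Ozawa's quantitative form of the Wigner--Araki--Yanase
theorem~\cite{ozawa}, conserved quantities then limit its accuracy. To obtain
sharp constants we use nonlinear functions of the conserved quantities.

Let $A=B=\HH_d$ and $M=\HH_d^{\otimes N}$. The space $B$ carries the input, and
$A$ serves to arrange operators into a matrix with blocks
$V_{ij}=\bra{i}_AV\ket{j}_A$. Define
\begin{equation}
 J=\sum_{k=1}^N\mathrm{SWAP}_{A,k},\qquad G=J-\ketv{\Id}\brav{\Id}_{AB},
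\end{equation}
where $k$ labels the factors of $M$. The blocks
$J_{ij}=\sum_k(\ketbra{j}{i})_k$ are the generators of $U^{\otimes N}$ on $M$.
The blocks $G_{ij}=J_{ij}-(\ketbra{i}{j})_B$ are the generators of
$\bar U\otimes U^{\otimes N}$ on $BM$. Let $\mathfrak G$ be the unital algebra
generated by the $G_{ij}$. Below, $\ket{ii}$ is a vector of $AB$.

\begin{lemma}\label{lem:comm}
For each general scheme with average fidelity $1-\epsilon$ there is a state
$\omega$ on $M$ with the following property. If $V$ is a Hermitian operator on
$ABM$ with all $V_{ij}\in\mathfrak G$, and $W$ is a Hermitian operator on $AM$,
then
\begin{equation}\label{eq:comm}
 \Big|\sum_{i\ne j}\tr\big(\omega\bra{ii}V\ket{jj}\big)\Big|
 \le\sqrt{d\epsilon}\,\Big(2\sqrt{S}+3\sqrt d\,\|V-W\|_\infty\Big),\qquad
 S=\sum_{i\ne j}\tr\big(\omega W_{ij}^\dagger W_{ij}\big).
\end{equation}
If the scheme is parallel, $\omega$ commutes with every $U^{\otimes N}$.
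\end{lemma}

For fixed $d$ and large $N$, the matrix $J/N$ behaves like a classical random
density matrix. We take $V=v(G/N)$ and $W=v(J/N)$ for a vector field $v$ with
values in $\OO$. Then Eq.~\eqref{eq:comm} bounds $dN^2\epsilon$ from below by an
average of $\Div v-\|v\|_2^2$. This is the expression in Barta's
bound~\cite{barta} for a Dirichlet eigenvalue. For estimates uniform in $d$ we
take resolvents of $G$, for which the left side of Eq.~\eqref{eq:comm} can be
computed exactly.

\begin{lemma}\label{lem:upper}
(a) For fixed $d$, $\liminf_NN^2(1-\Fg)\ge\Lambda_d/d$ and
$\liminf_NN^2(1-\Fp)\ge\Gamma_d/(d+1)>\Lambda_d/d$.

(b) For all $d$ and $N$, $1-\Fg\ge\frac1{2500}d^4/(N+d^2)^2$.

(c) If $d\to\infty$ and $N/d^2\to\infty$, then
$1-\Fg\ge\big(\frac{9\pi^2}{125}-o(1)\big)d^4/N^2$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:par}]
We combine Lemmas~\ref{lem:lower} and~\ref{lem:upper} with $\Fp\le F_d\le\Fg$.
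Parts (b) give Eq.~\eqref{eq:order}. Parts (a) give the strict inequality, and
Eqs.~\eqref{eq:main} and~\eqref{eq:par} for each fixed $d$. By parts (c), all
three infidelities equal $(9\pi^2/125+o(1))d^4/N^2$ when $d\to\infty$ and
$N/d^2\to\infty$.

For each $d$ choose $N\ge d^3$ so large that the formulas for fixed $d$ have
relative error below $1/d$. Comparison along this sequence gives
\begin{equation}
 \frac{\Lambda_d}{d}\sim\frac{\Gamma_d}{d+1}\sim\frac{9\pi^2}{125}d^4
 \qquad(d\to\infty).
\end{equation}
Hence Eqs.~\eqref{eq:main} and~\eqref{eq:par} also hold along every sequence
with $d\to\infty$ and $N/d^2\to\infty$. Any sequence of pairs $(d,N)$ has a
subsequence on which $d$ is constant or tends to infinity, so the convergence is
uniform.
\end{proof}

\begin{corollary}
As $\epsilon\to0$, uniformly in $d$, the least number of uses that gives average
fidelity at least $1-\epsilon$ is
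$(1+o(1))\sqrt{\Lambda_d/(d\epsilon)}=\Theta(d^2/\sqrt\epsilon)$.
\end{corollary}

\section{Qubit case}\label{sec:qubit}

In the Hilbert--Schmidt metric, $\Omega_2$ is a three-dimensional ball of radius
$1/\sqrt2$, and the states with constant diagonal form its equatorial disc. So
$\Gamma_2=2\pi^2$ and $\Lambda_2=2j_{0,1}^2$, where $j_{0,1}=2.4048\ldots$ is
the first zero of the Bessel function of order zero.

\begin{corollary}
For qubit von Neumann measurements,
\begin{equation}
 F_2=1-\frac{j_{0,1}^2}{N^2}+o(N^{-2}),\qquad
 F_2^{\mathrm{par}}=1-\frac{2\pi^2}{3N^2}+o(N^{-2}).
\end{equation}
\end{corollary}

The DPBT scheme of~\cite{source} has fidelity
$\frac13+\frac23\cos^2\frac{\pi}{N+2}$. At leading order it is therefore the
best parallel scheme, but its error exceeds the optimum by about $14\%$. The
numerical values in~\cite{source} give little sign of this: for $N=5$ the best
adaptive and parallel fidelities are $0.9189$ and $0.9187$. In contrast, the
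gain from indefinite causal order observed in~\cite{ico} is $o(N^{-2})$.

The constant $j_{0,1}^2$ is known from the transmission of a direction with $N$
spins~\cite{bagan,peres}. Thus $N$ calls to a Stern--Gerlach device reveal its
axis, at leading order, as accurately as the best state of $N$ spins prepared by
someone who knows the axis.

\section{Conclusions and discussion}\label{sec:conclusion}

We determined the optimal infidelity of learning a von Neumann measurement up to
absolute constants for all $d$ and $N$, and up to a factor $1+o(1)$ whenever it
tends to zero. At leading order one step of classical feedback helps in every
fixed dimension. Further rounds, coherent retrieval and indefinite causal order
give no additional gain.

We have no closed form for $\Lambda_d$ when $d\ge3$, and we did not optimize the
constants in Eq.~\eqref{eq:order}. Our proofs do not give the second term of the
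expansion, where quantum memory and causal structure may matter. They also do
not give the limit of $F_d$ when $d\to\infty$ with $N/d^2$ fixed.

\appendix

\section{Proof of lower bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:poly}}

The homogeneous components $a_n$ of $a$ are orthogonal with respect to every
weight that is invariant under global phases of $g$. Such a phase can be
absorbed into $D$. We may therefore choose the degree $n$ with probability
$\|a_n\|^2$ and use only $n$ calls. So assume that $a$ is homogeneous of degree
$N$.

Let $\xi$ be a unit vector in the symmetric subspace $\mathcal K$ of
$(\HH_d\otimes\HH_d)^{\otimes N}$, and put $\xi_V=(V\otimes\Id)^{\otimes N}\xi$
for a unitary $V$. Write $\xi_{U^\dagger}=\sum_x\ket{x}\otimes\eta_x$, where the
string $x$ refers to the first systems of the $N$ pairs. Measuring these systems
with $\PP_U$ gives a string $x$ and leaves the unnormalized vector $\eta_x$.

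Let $T$ be the set of rearrangements of $x$. For each $y\in T$ choose a
permutation operator $\pi_{y,x}$ that takes $\ket x$ to $\ket y$. By symmetry,
$\pi_{y,x}\eta_x=\eta_y$. So the isometry
$|T|^{-1/2}\sum_{y\in T}\ket y\otimes\pi_{y,x}$ maps $\eta_x$ to
$|T|^{-1/2}\Pi_T\xi_{U^\dagger}$, where $\Pi_T=\sum_{y\in T}\ketbra{y}{y}$. We
apply it and forget $x$. The resulting state is
\begin{equation}
 \sum_T\Pi_T\ketbra{\xi_{U^\dagger}}{\xi_{U^\dagger}}\Pi_T
 =\int dD\,\ketbra{\xi_{DU^\dagger}}{\xi_{DU^\dagger}},
\end{equation}
because $D^{\otimes N}$ acts by distinct characters on the ranges of the
$\Pi_T$.

Consider the map that sends $\xi\in\mathcal K$ to the function
$g\mapsto\brav{g}^{\otimes N}\xi$ in $L^2(\mathrm U(d))$. Its range consists of
the complex conjugates of homogeneous polynomials of degree $N$. It is
injective, since a polynomial that vanishes on $\mathrm U(d)$ is zero. It
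intertwines $\xi\mapsto\xi_V$ with the translation
$\phi\mapsto\phi(V^{-1}\,\cdot\,)$. The isometry $\Theta$ in its polar
decomposition has the same range and the same intertwining property. Choose
$\xi$ with $\Theta\xi=\bar a$. After the step above, apply $\Theta$ and measure
the position on $\mathrm U(d)$. The outcome is distributed as $DU^\dagger g$.

For this outcome the retrieved effects are $g^\dagger P_{U,i}\,g$. Their
infidelity is $\frac1d\sum_{i\ne j}|\bra iU^\dagger gU\ket j|^2$. The $Y_\alpha$
form an orthonormal basis of the complex matrices with zero diagonal, which
gives Eq.~\eqref{eq:loss}. \qed

\subsection{Fixed dimension}

\begin{proof}[Proof of Lemma~\ref{lem:lower}(a)]
For real $f\in C_c^\infty(\Omega_d^\circ)$ put
$a_n^f(g)=\int f(\rho)[\tr(\rho g)]^nd\rho$. Integration by parts in a direction
$Y\in\ZZ$ gives
\begin{equation}\label{eq:parts}
 (n+1)\tr(Yg)\,a_n^f(g)=-a_{n+1}^{\partial_Yf}(g).
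\end{equation}
We claim that there is $c>0$, depending only on $d$, such that
\begin{equation}\label{eq:plancherel}
 \lim_{n\to\infty}n^{d^2-1}\|a_n^f\|^2=c\,\|f\|^2 .
\end{equation}
Let $g_0$ be the traceless part of $g$. Iterate Eq.~\eqref{eq:parts}, use
$|\tr(\rho g)|\le1$, and let $Y$ run through an orthonormal basis of $\ZZ$. For
every $k$ this gives
\begin{equation}\label{eq:decay}
 |a_n^f(g)|\le C_{k,f}\,(1+n\|g_0\|_2)^{-k}.
\end{equation}
The modulus $|a_n^f|$ is a function on the projective unitary group. By
Eq.~\eqref{eq:decay}, only a small fixed neighborhood of the identity
contributes to the limit. There we use coordinates $g=e^{iH/n}$ with $H\in\ZZ$.
The Haar measure is $n^{1-d^2}m(H/n)\,dH$ with $m$ continuous and positive, and
$n\|g_0\|_2\ge\|H\|_2/2$. For each $H$ we have
$a_n^f(e^{iH/n})\to\int f(\rho)e^{i\tr(\rho H)}d\rho$. Dominated convergence and
the Plancherel theorem prove Eq.~\eqref{eq:plancherel}.

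For $f\ne0$ and large $N$, apply Lemma~\ref{lem:poly} to $a_N^f/\|a_N^f\|$. By
Eqs.~\eqref{eq:parts} and~\eqref{eq:plancherel}, the random unitary $g$ obeys
\begin{equation}\label{eq:moment}
 N^2\,\mathbb E|\tr(Yg)|^2\longrightarrow\|\partial_Yf\|^2/\|f\|^2
 \qquad(Y\in\ZZ).
\end{equation}
Both sides are quadratic forms on $\ZZ$, so the convergence is uniform on its
unit sphere. This proves Eq.~\eqref{eq:energy} uniformly in $U$. By
Eq.~\eqref{eq:avg}, $\int\EE_f(U)dU=\frac{d}{d+1}\|\nabla f\|^2/\|f\|^2$. The
infimum over $f$ gives the bound for parallel schemes.

We turn to the scheme with two rounds. First run the above procedure with
$n=\lfloor\sqrt N\rfloor$ calls, obtaining $\hat V=DU^\dagger g$, and put
$U'=\hat VU=DU^\dagger gU$. Applying $\hat V^\dagger$ before the box realizes
$\PP_{U'}$. Learn $\PP_{U'}$ by the same procedure with the remaining $N-n$
calls. At retrieval, apply $\hat V$ to the input and then the learned
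approximation of $\PP_{U'}$. Since $\hat V^\dagger P_{U',i}\hat V=P_{U,i}$, the
infidelity is
\begin{equation}
 \frac{\mathbb E\,\EE_f(U')+o(1)}{d(N-n)^2}.
\end{equation}
By Eq.~\eqref{eq:moment}, $\mathbb E\|g_0\|_2^2\to0$ in the first round. So the
distance from $U'$ to the diagonal unitaries tends to zero in probability,
uniformly in $U$. The function $\EE_f$ is continuous on a compact group. It
equals $\EE_f(\Id)$ at diagonal unitaries, since conjugation by them preserves
$\OO$. Thus $\limsup_NN^2(1-F_d)\le\EE_f(\Id)/d$.

Finally, let $0\ne f_0\in C_c^\infty(K_{(1/d,\dots,1/d)})$ and set
$f(\diag(p)+X)=\chi(p)f_0(X)$. Here $\chi$ is a smooth bump on the probability
simplex, supported so close to $(1/d,\dots,1/d)$ that
$f\in C_c^\infty(\Omega_d^\circ)$. Then
$\EE_f(\Id)=\|\nabla f_0\|^2/\|f_0\|^2$, and the infimum over $f_0$ is
$\Lambda_d$.
\end{proof}

\subsection{Arbitrary dimension}

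Here and in Appendix~\ref{app:large} we use the probability density
$\varrho(x)=\frac32\sqrt{1-x}$ on $[0,1]$. It satisfies
\begin{equation}\label{eq:rho}
 \int_0^1x\varrho(x)\,dx=\frac25,\qquad\int_0^1\varrho(x)^3dx=\frac{27}{20}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lower}(b) and (c)]
Let $\varphi_1,\dots,\varphi_d$ be polynomials in one variable, orthonormal on
the unit circle. In terms of the eigenvalues $z_1,\dots,z_d$ of $g$, put
\begin{equation}
 a(g)=\frac{\det[\varphi_k(z_j)]_{j,k}}{\det[z_j^{k-1}]_{j,k}} .
\end{equation}
This is a symmetric polynomial in the $z_j$, and so a polynomial of the same
degree in the entries of $g$. By Weyl's integration formula, the eigenvalues
have joint density $|\det[\varphi_k(z_j)]|^2/d!$ under $|a|^2dg$. Thus
$\|a\|=1$, and each eigenvalue has density $\frac1d\sum_k|\varphi_k|^2$.
Averaging Eq.~\eqref{eq:loss} with Eq.~\eqref{eq:avg}, and using
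$\|g_0\|_2\le\|g-\Id\|_2$, we get
\begin{equation}\label{eq:slater}
 1-\Fp\le\frac1{d+1}\int|a|^2\|g-\Id\|_2^2\,dg
 =\frac1{d+1}\sum_{k=1}^d\|(1-z)\varphi_k\|^2,
\end{equation}
provided that $\deg a\le N$. For an integer $b$ we choose the $\varphi_k$ from
the orthonormal family
\begin{equation}
 \varphi_{m,k}(z)=\sqrt{\frac2b}\sum_{l=1}^{b-1}\sin\frac{\pi kl}{b}\;
 z^{(m-1)b+l-1},\qquad m\ge1,\quad1\le k\le b-1 .
\end{equation}
Its members satisfy
$\|(1-z)\varphi_{m,k}\|^2=4\sin^2\frac{\pi k}{2b}\le\pi^2k^2/b^2$.

For (b), take $b=\lfloor N/d\rfloor+d+1$ and
$\varphi_{1,1},\dots,\varphi_{1,d}$. Each monomial in the numerator of $a$ has
distinct exponents, all at most $b-2$. Hence $\deg a\le d(b-1-d)\le N$. Since
$b\ge(N+d^2)/d$, Eq.~\eqref{eq:slater} gives
\begin{equation}
 1-\Fp\le\frac{\pi^2d(2d+1)}{6b^2}\le\frac{5\pi^2}{12}\frac{d^4}{(N+d^2)^2}.
\end{equation}

For (c), fix an integer $n$ and let $\theta_m=\int_{(m-1)/n}^{m/n}\varrho$ for
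$m=1,\dots,n$. Choose nonnegative integers $d_m=\theta_md+O(1)$ with sum $d$,
and put $b=\lfloor N/\sum_mmd_m\rfloor$. Eventually $b>d$, because
$N/d^2\to\infty$. Take the $\varphi_{m,k}$ with $k\le d_m$. Then
$\deg a\le b\sum_mmd_m\le N$, and Eq.~\eqref{eq:slater} gives
\begin{equation}
 \limsup\frac{N^2}{d^4}(1-\Fp)\le
 \frac{\pi^2}3\Big(\sum_m\theta_m^3\Big)\Big(\sum_mm\theta_m\Big)^2 .
\end{equation}
By Eq.~\eqref{eq:rho}, as $n\to\infty$ the right side tends to
$\frac{\pi^2}3\cdot\frac{27}{20}\cdot\frac4{25}=\frac{9\pi^2}{125}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:comm}}\label{app:comm}

\subsection{Symmetrization}

This step follows the covariance arguments of~\cite{bisio2010,source,ico}. For a
string $x$ of outcomes let $\mathcal S_x(Y)=\mathcal S(\ketbra{x}{x}\otimes Y)$.
Pull the retrieval effects back through the dual of $\mathcal S_x$. This gives
positive operators $L_{i,x}$ on $BM$ with $\sum_iL_{i,x}=\Id_B\otimes C_x$,
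where $C_x=\mathcal S_x^*(\Id)$. For a parallel scheme, $C_x$ is the transpose
of the reduced state sent into the boxes, so it does not depend on $x$.

In the average fidelity substitute $U\to\bar U$. The operator $L_{i,x}$ is then
evaluated on the vector $(\bar U\otimes U^{\otimes N})\ket{i,x}$. Replace
$L_{i,x}$ by its average under conjugation with $\bar U\otimes U^{\otimes N}$,
and $C_x$ by its average under conjugation with $U^{\otimes N}$. We obtain
\begin{equation}
 1-\epsilon=\frac1d\sum_{i,x}\bra{i,x}L_{i,x}\ket{i,x},\qquad
 \sum_x\bra xC_x\ket x=1 .
\end{equation}
Put $\psi_x=C_x^{1/2}\ket x$ and
$R_{i,x}=C_x^{-1/2}L_{i,x}C_x^{-1/2}+\Pi_x/d$. Here $\Pi_x$ projects onto
$\ker C_x$, and inverses are taken on the support. For each $x$ the $R_{i,x}$
form a POVM. They commute with $\bar U\otimes U^{\otimes N}$, and therefore with
$\mathfrak G$. Define $\omega=\sum_x\ketbra{\psi_x}{\psi_x}$. If $C_x=C$ for all
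$x$, then $\omega=C$, which commutes with every $U^{\otimes N}$.

\subsection{The inequality}

Set $\psi=\bigoplus_x\psi_x$, $R_i=\bigoplus_xR_{i,x}$ and
$\Psi_i=\ket i_B\otimes\psi$. Let $V$ and $W$ act in the same way on each
summand. Then $\|\psi\|=1$ and
\begin{equation}
 d\epsilon=\sum_j\langle\Psi_j,(\Id-R_j)\Psi_j\rangle
 =\sum_{i\ne j}\langle\Psi_i,R_j\Psi_i\rangle .
\end{equation}
As $0\le R_j\le\Id$, both $\sum_j\|(\Id-R_j)\Psi_j\|^2$ and
$\sum_{i\ne j}\|R_j\Psi_i\|^2$ are at most $d\epsilon$. Commutation gives
$V_{ij}=V_{ij}(\Id-R_j)+R_jV_{ij}$. So the sum on the left of
Eq.~\eqref{eq:comm} equals
\begin{equation}
 \sum_{i\ne j}\langle\Psi_i,V_{ij}\Psi_j\rangle
 =\sum_j\Big\langle\sum_{i:\,i\ne j}V_{ji}\Psi_i,(\Id-R_j)\Psi_j\Big\rangle
 +\sum_{i\ne j}\langle R_j\Psi_i,V_{ij}\Psi_j\rangle .
\end{equation}
By the Cauchy--Schwarz inequality its modulus is at most
$\sqrt{d\epsilon}\,(n_1(V)+n_2(V))$, with the seminorms
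\begin{equation}
 n_1(V)^2=\sum_j\Big\|\sum_{i:\,i\ne j}V_{ji}\Psi_i\Big\|^2,\qquad
 n_2(V)^2=\sum_{i\ne j}\|V_{ij}\Psi_j\|^2 .
\end{equation}
Since $W$ acts trivially on $B$, we have $n_1(W)=n_2(W)=\sqrt S$. For $E=V-W$,
\begin{equation}
 \sum_{i,j}\|E_{ij}\Psi_j\|^2=\sum_j\|E(\ket{jj}\otimes\psi)\|^2
 \le d\|E\|_\infty^2,\qquad
 \sum_j\Big\|\sum_iE_{ji}\Psi_i\Big\|^2=\|E(\ketv{\Id}\otimes\psi)\|^2
 \le d\|E\|_\infty^2 .
\end{equation}
The first estimate gives $n_2(E)\le\sqrt d\|E\|_\infty$. It also bounds the
diagonal terms $E_{jj}\Psi_j$, so the second gives
$n_1(E)\le2\sqrt d\|E\|_\infty$. The triangle inequality yields
Eq.~\eqref{eq:comm}. \qed

\section{Proof of upper bound}\label{app:upper}

\subsection{Comparison of eigenvalues}

We use the following theorem of Brascamp and Lieb~\cite[Section~6]{bl}. For
bounded open convex sets $K,K'$ and $0\le\theta\le1$, the Minkowski combination
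satisfies
$\lambda_1(\theta K+(1-\theta)K')\le\theta\lambda_1(K)+(1-\theta)\lambda_1(K')$.

\begin{lemma}\label{lem:slices}
For $p\in(0,\infty)^d$ we have $\lambda_1(K_p)\ge\Lambda_d/(\sum_ip_i)^2$.
Moreover, $\frac{d}{d+1}\Gamma_d>\Lambda_d$.
\end{lemma}

\begin{proof}
By scaling, assume $\sum_ip_i=1$. The $d$ cyclic shifts of $p$ give sets
congruent to $K_p$. Their Minkowski average lies in $K_{(1/d,\dots,1/d)}$. The
first claim follows from the theorem above, since $\lambda_1$ decreases when the
set grows.

Every $X\in K_p$ has $|X_{01}|^2<p_0$. So $K_p$ lies in a thin slab when $p_0$
is small, and there is $\eta>0$ with $\lambda_1(K_p)\ge\Lambda_d+1$ for
$p_0<\eta$. Apply these bounds on each slice of $\Omega_d^\circ$ with fixed
diagonal and integrate. For real $f\in C_c^\infty(\Omega_d^\circ)$ we get
\begin{equation}
 \sum_\alpha\|\partial_{Y_\alpha}f\|^2\ge\Lambda_d\|f\|^2
 +\int_{\rho_{00}<\eta}f^2d\rho .
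\end{equation}
By density in $H_0^1$ this holds for the ground state of $\Omega_d^\circ$. The
ground state is positive, so the last integral is positive. It is invariant
under conjugation, because it is unique. By Eq.~\eqref{eq:avg} the left side is
then $\frac d{d+1}\Gamma_d\|f\|^2$.
\end{proof}

\subsection{Fixed dimension}

A \emph{field} is a smooth map $v$ from a neighborhood of $\Omega_d$ in
$\Id/d+\ZZ$ to $\OO$. We put
\begin{equation}
 \Div v=\sum_\alpha\partial_{Y_\alpha}\tr(Y_\alpha v),\qquad
 \BB_v=\Div v-\|v\|_2^2 .
\end{equation}
If $v=-\sum_\alpha(\partial_{Y_\alpha}\log\phi)Y_\alpha$ for a positive function
$\phi$, then
\begin{equation}\label{eq:barta}
 \BB_v=-\frac1\phi\sum_\alpha\partial_{Y_\alpha}^2\phi .
\end{equation}

\begin{lemma}\label{lem:field}
For fixed $d$ and every field $v$,
\begin{equation}
 \liminf_NdN^2(1-\Fg)\ge\min_{\rho\in\Omega_d}\BB_v(\rho),\qquad
 \liminf_NdN^2(1-\Fp)\ge\min_{\rho\in\Omega_d}\int\BB_v(U\rho U^\dagger)\,dU .
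\end{equation}
\end{lemma}

\begin{proof}
Polynomials approximate $v$ and its first derivatives uniformly on $\Omega_d$.
So we may assume that $v$ is a polynomial map from all Hermitian matrices to
$\OO$. Its entries $v_{ij}$ are then polynomials in the $d^2$ variables
$\rho_{kl}$. Computing the trace of its differential in the basis of
off-diagonal matrix units gives
$\Div v=\sum_{i\ne j}\partial v_{ij}/\partial\rho_{ij}$. All implied constants
below depend only on $d$ and $v$.

Take a scheme with average fidelity $1-\epsilon$, and let $\omega$ be the state
from Lemma~\ref{lem:comm}. Define $V_{ij}=v_{ij}(G/N)$ and $W_{ij}=v_{ij}(J/N)$.
This means that we substitute the blocks for the variables and average each
monomial over all orderings of its factors. Then $V$ and $W$ are Hermitian and
$V_{ij}\in\mathfrak G$. We have $\|J_{kl}/N\|_\infty\le1$ and
$G_{kl}=J_{kl}-(\ketbra{k}{l})_B$, and the last term commutes with all blocks of
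$J$. Expanding the monomials gives $\|V-W\|_\infty=O(1/N)$ and, for $i\ne j$,
\begin{equation}\label{eq:expand}
 \bra{ii}V\ket{jj}=-\frac1N\,\frac{\partial v_{ij}}{\partial\rho_{ij}}(J/N)
 +O(N^{-2}).
\end{equation}

Next we use the finite de Finetti theorem~\cite{definetti}. It says that the
$n$-party marginal of a permutation-invariant state on $\HH_d^{\otimes N}$ is
within trace norm $4d^2n/N$ of $\int\rho^{\otimes n}d\mu(\rho)$, for some
probability measure $\mu$ on $\Omega_d$. Apply it with $n=2\deg v$ to the
average of $\omega$ over permutations, which commute with the $J_{kl}$. In a
product of at most $n$ blocks of $J$, all but a fraction $O(1/N)$ of the terms
act on distinct factors of $M$. So for each such product, in any order,
\begin{equation}\label{eq:definetti}
 \tr\Big(\omega\prod_s\frac{J_{k_sl_s}}N\Big)
 =\int\prod_s\rho_{k_sl_s}\,d\mu(\rho)+O(1/N).
\end{equation}
If $\omega$ commutes with every $U^{\otimes N}$, we may average $\mu$ over
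conjugations and so take it invariant.

By Eq.~\eqref{eq:definetti}, $S=\int\|v\|_2^2d\mu+O(1/N)$. Equations
\eqref{eq:comm}, \eqref{eq:expand} and~\eqref{eq:definetti} now give
\begin{equation}
 \int\Div v\,d\mu-O(1/N)\le2N\sqrt{d\epsilon}\,\big(\sqrt S+O(1/N)\big)
 \le dN^2\epsilon+S+O(1/N).
\end{equation}
Thus $dN^2\epsilon\ge\int\BB_v\,d\mu-O(1/N)$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}(a)]
Fix $\delta>0$. Choose finitely many probability vectors $p^{(s)}$ and smooth
functions $\chi_s\ge0$ that sum to one on the probability simplex, with $\chi_s$
supported in $\{q:\max_i|q_i-p_i^{(s)}|<\delta/2\}$. Let $\phi_s$ be the ground
state of $K^{(s)}=K_{p^{(s)}+(\delta,\dots,\delta)}$, and put
\begin{equation}
 v(\diag(q)+X)=-\sum_s\chi_s(q)\,\nabla\log\phi_s(X).
\end{equation}
If $\diag(q)+X>-\frac\delta2\Id$ and $q$ lies in the support of $\chi_s$, then
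$X\in K^{(s)}$. So $v$ is a field. The divergence does not differentiate $q$,
and $\|\cdot\|_2^2$ is convex. By Eq.~\eqref{eq:barta} and
Lemma~\ref{lem:slices}, on $\Omega_d$ we have
\begin{equation}
 \BB_v\ge\sum_s\chi_s(q)\,\lambda_1(K^{(s)})\ge\frac{\Lambda_d}{(1+d\delta)^2}.
\end{equation}

For parallel schemes, let $\phi$ be the ground state of
$\{\rho\in\Id/d+\ZZ:\rho>-\delta\Id\}$. This set is a dilate of $\Omega_d^\circ$
by the factor $1+d\delta$, and $\phi$ is invariant under conjugation. For the
field in Eq.~\eqref{eq:barta}, Eq.~\eqref{eq:avg} applied to the Hessian of
$\phi$ gives
\begin{equation}
 \int\BB_v(U\rho U^\dagger)\,dU=-\frac d{d+1}\frac{\Delta\phi(\rho)}{\phi(\rho)}
 =\frac d{d+1}\frac{\Gamma_d}{(1+d\delta)^2}.
\end{equation}
In both cases apply Lemma~\ref{lem:field} and let $\delta\to0$. The strict
inequality is in Lemma~\ref{lem:slices}.
\end{proof}

\subsection{Arbitrary dimension}

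The operator $J$ is a Jucys--Murphy element acting on $\HH_d^{\otimes(N+1)}$.
Its eigenvalues are contents (column index minus row index) of boxes in Young
diagrams~\cite{ov}, and only diagrams with at most $d$ rows occur. Hence
$J\ge-d$ and $G\ge-2d$.

For any function $f$, the blocks of $f(J)$ lie in the unital algebra generated
by the $J_{ij}$, which is the span of the $U^{\otimes N}$. The operator
$\tr_Af(J)$ also commutes with every $U^{\otimes N}$, because $J$ commutes with
$U^{\otimes(N+1)}$. So it is central in that algebra. On each isotypic component
of $M$ it is therefore a scalar, and
\begin{equation}\label{eq:nu}
 \frac1d\tr_Af(J)=\int f\,d\nu_0
\end{equation}
for a probability measure $\nu_0$ on the spectrum of $J$ that depends on the
component. Its mean is $N/d$, since $\tr_AJ=N$.

\begin{lemma}\label{lem:res}
For $\tau>2d$ let $r=(J+\tau)^{-1}$, $r'=(G+\tau)^{-1}$, $u=\tr_Ar$ and
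$\beta=1/(\tau-d)$. Then
\begin{equation}
 0\le r\le\beta,\qquad\|r'-r\|_\infty\le\frac{d\beta}{\tau-2d},\qquad
 u\ge\frac d{\tau+N/d}.
\end{equation}
If $u\ge\beta$, then $\sum_{i\ne j}\bra{ii}r'\ket{jj}\ge u(u-\beta)$.
\end{lemma}

\begin{proof}
The first bound follows from $J\ge-d$. The second follows from
$r'-r=r'\ketv{\Id}\brav{\Id}r$ and $G\ge-2d$. The third is Jensen's inequality
in Eq.~\eqref{eq:nu}. Since $\brav{\Id}r\ketv{\Id}=u\le d\beta<1$, the Woodbury
identity gives
\begin{equation}
 r'=r+r\ketv{\Id}(1-u)^{-1}\brav{\Id}r .
\end{equation}
We have $\bra{ii}r\ket{jj}=0$ for $i\ne j$, and $\bra{ii}r\ketv{\Id}=r_{ii}$. As
$u$ is central,
\begin{equation}
 \sum_{i\ne j}\bra{ii}r'\ket{jj}=(1-u)^{-1}\Big(u^2-\sum_ir_{ii}^2\Big)
 \ge(1-u)^{-1}u(u-\beta),
\end{equation}
where we used $r_{ii}^2\le\beta r_{ii}$. Finally, $(1-u)^{-1}\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}(b)]
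Put $y=d+N/d$ and $\tau=d+4y$. Then $\beta=1/(4y)$ and $u\ge d/(5y)$. Since
$d\ge2$, we get $u-\beta\ge3d/(40y)$. Apply Lemma~\ref{lem:comm} with $V=r'$ and
$W=r$. Here $S\le\tr(\omega\tr_Ar^2)\le d\beta^2$, and
$\|V-W\|_\infty\le\beta/3$ because $\tau-2d\ge3d$. Therefore
\begin{equation}
 \frac{3d^2}{200y^2}\le3d\beta\sqrt\epsilon=\frac{3d\sqrt\epsilon}{4y}.
\end{equation}
This says $\sqrt\epsilon\ge d/(50y)=d^2/(50(N+d^2))$.
\end{proof}

\subsection{The constant in large dimension}\label{app:large}

We now use a mixture of resolvents. The scalar inequality that we need is
related to the variational form of Voiculescu's free Fisher
information~\cite{voiculescu}; we prove it directly. For $t,x>0$ put
\begin{equation}\label{eq:h}
 w(t)=\frac32\sqrt{1+t},\qquad
 h(x)=3+\int_0^\infty\Big(\frac1{1+t}-\frac1{x+t}\Big)w(t)\,dt .
\end{equation}
For a probability measure $\nu$ on $[0,\infty)$ let
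$\gamma_\nu(t)=\int(x+t)^{-1}d\nu(x)$.

\begin{lemma}\label{lem:scalar}
Every finitely supported probability measure $\nu$ on $(0,\infty)$ with mean
$\bar x$ satisfies
\begin{equation}
 \int_0^\infty w\gamma_\nu^2\,dt\ge\int h^2d\nu
 +\frac{9\pi^2}4\Big(\frac35-\bar x\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma(t)=\int_0^1\varrho(y)(y+t)^{-1}dy$, with $\varrho$ as in
Eq.~\eqref{eq:rho}. For $z\notin(-\infty,1]$ consider
\begin{equation}
 H(z)=\int_0^1\frac{\varrho(y)}{z-y}\,dy+\frac{3\pi}2\sqrt{z-1},
\end{equation}
with the principal square root. By the Plemelj formula, the jumps of the two
terms across $(0,1)$ cancel. Also $H$ is bounded near $1$. So $H$ extends
holomorphically to $\mathbb C\setminus(-\infty,0]$, with $H(1)=3$ and
\begin{equation}\label{eq:pv}
 H(x)=\mathrm{p.v.}\!\int_0^1\frac{\varrho(y)}{x-y}\,dy\qquad(0<x<1).
\end{equation}
Its boundary values on the cut are $H(-t\pm i0)=-\gamma(t)\pm i\pi w(t)$, and it
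grows only logarithmically at $0$. Both $(H(z)-3)/(z-1)$ and
$H(z)^2-\frac{9\pi^2}4(z-1)$ are $O(|z|^{-1/2})$ at infinity. Apply Cauchy's
formula to them on a keyhole contour around the cut. The first gives $H=h$ on
$(0,\infty)$. The second gives
\begin{equation}\label{eq:hsquare}
 h(x)^2=\frac{9\pi^2}4(x-1)+2\int_0^\infty\frac{w(t)\gamma(t)}{x+t}\,dt .
\end{equation}

Let $I=\int_0^\infty w\gamma^2dt$, which is finite. By Eqs.~\eqref{eq:h}
and~\eqref{eq:pv},
\begin{equation}
 I=\iint\frac{h(x)-h(y)}{x-y}\varrho(x)\varrho(y)\,dx\,dy=2\int h^2\varrho\,dx .
\end{equation}
For the second equality, restrict to $|x-y|>\eta$, use the symmetry in $x$ and
$y$, and let $\eta\to0$; the truncated Hilbert transforms of $\varrho$ converge
in $L^2$. Integrating Eq.~\eqref{eq:hsquare} against $\varrho$ now gives
$I/2=-27\pi^2/20+2I$, so $I=9\pi^2/10$. Finally,
$\gamma_\nu^2\ge2\gamma\gamma_\nu-\gamma^2$ and Eq.~\eqref{eq:hsquare} yield
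\begin{equation}
 \int_0^\infty w\gamma_\nu^2\,dt\ge\int h^2d\nu-\frac{9\pi^2}4(\bar x-1)
 -\frac{9\pi^2}{10},
\end{equation}
which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}(c)]
Fix $0<\delta<1/5$. Put $s=5N/(2d)$ and $\kappa=d/s=2d^2/(5N)$. We may assume
$\kappa\le\delta/4$ and $d>2/\delta$. The operators $Z=J/s+\delta$ and
$Z'=G/s+\delta$ are at least $\delta/2$. We apply Lemma~\ref{lem:comm} with
$V=h(Z')$ and $W=h(Z)$.

On each isotypic component let $\nu$ be the image of $\nu_0$ under
$x\mapsto x/s+\delta$. Its mean is $2/5+\delta$. Let $\mathbb E$ denote the
average over components with the weights given by $\omega$, and set
\begin{equation}
 I_1=\mathbb E\int_0^\infty w\gamma_\nu^2\,dt,\qquad
 I_2=\mathbb E\int h^2d\nu,\qquad
 c_\delta=\frac{9\pi^2}4\Big(\frac15-\delta\Big).
\end{equation}
Then $S\le\tr(\omega\tr_AW^2)=dI_2$, and Lemma~\ref{lem:scalar} gives
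$I_1\ge I_2+c_\delta$.

For $t>0$ use Lemma~\ref{lem:res} with $\tau=s(t+\delta)$. Then
$(Z+t)^{-1}=sr$, $(Z'+t)^{-1}=sr'$ and $u=\kappa\gamma_\nu(t)$. On each
component,
\begin{equation}
 \frac\beta u\le\frac{t+\delta+2/5}{d\,(t+\delta/2)}\le\frac2{\delta d}<1 .
\end{equation}
Hence
\begin{equation}
 \sum_{i\ne j}\bra{ii}(Z'+t)^{-1}\ket{jj}
 \ge d\kappa\Big(1-\frac2{\delta d}\Big)\gamma_\nu(t)^2,\qquad
 \big\|(Z'+t)^{-1}-(Z+t)^{-1}\big\|_\infty\le\frac\kappa{(t+\delta/2)^2}.
\end{equation}
Integrate these bounds against $w$. The scalar terms in Eq.~\eqref{eq:h}
contribute neither to $\bra{ii}V\ket{jj}$ for $i\ne j$ nor to $V-W$. With
$C_\delta=\int_0^\infty w(t)(t+\delta/2)^{-2}dt<\infty$, Eq.~\eqref{eq:comm}
becomes
\begin{equation}
 \kappa\Big(1-\frac2{\delta d}\Big)I_1
 \le\sqrt\epsilon\,\big(2\sqrt{I_2}+3\kappa C_\delta\big).
\end{equation}
From $I_1\ge I_2+c_\delta$ we get $2\sqrt{I_2}\le I_1/\sqrt{c_\delta}$ and
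$1\le I_1/c_\delta$. Dividing by $I_1$, which is finite and positive, gives
\begin{equation}
 \kappa\Big(1-\frac2{\delta d}\Big)
 \le\sqrt\epsilon\,\Big(\frac1{\sqrt{c_\delta}}
 +\frac{3\kappa C_\delta}{c_\delta}\Big)
\end{equation}
for every general scheme. As $d\to\infty$ and $\kappa\to0$ we obtain
$\liminf(1-\Fg)/\kappa^2\ge c_\delta$. Letting $\delta\to0$ gives
\begin{equation}
 \liminf\frac{N^2}{d^4}(1-\Fg)\ge\frac{9\pi^2}{20}\cdot\frac4{25}
 =\frac{9\pi^2}{125},
\end{equation}
as required.
\end{proof}

\end{document}
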